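# Exact Decision Trees from High-Speed Data Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decision tree learners for data streams gain their speed by only approximating the batch tree. This paper shows that on noisy data one can have the speed without the approximation. We describe perennial trees, a deterministic, parameter-free algorithm that holds, after every example, exactly the tree that greedy batch induction would build from all the examples so far. On $N$ noisy examples with $d$ discrete attributes, arriving in random order, its expected amortized time is $d\cdot\mathrm{polylog}(Nd)$ per example. This holds for information gain and the Gini index, for any target concept, and with no gap between attributes and no limit on depth. We also determine the cost of dropping either hypothesis. The time per example grows to about $\sqrt N$ without random order and to about $N$ without noise. Under the Strong Exponential Time Hypothesis, no algorithm improves either exponent.

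**Categories and Subject Descriptors**

H.2.8 [**Database Management**]: Database Applications—*data mining*; F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

**General Terms**

Decision trees, incremental learning, smoothed analysis, lower bounds

## 1. INTRODUCTION

An ideal incremental learner would spend little more time on an example than it takes to read it, and would always hold the model that retraining from scratch would give. Domingos and Hulten [11] observed that the decision tree learners of their day offered one of these properties or the other. Their Hoeffding trees keep the first and relax the second to approximate agreement in the limit of infinite data. Most later work has accepted a similar compromise. The strongest guarantees on update time, due to Bressan, Damay and Sozio [6] and Bressan and Sozio [7], are for trees whose splits are within an additive $\epsilon$ of the best. Whether the exact tree can be maintained efficiently is left open in [6]. The bounds we know of for it are either linear in $N$ per example, which amounts to retraining, or exponential in the number of attributes [22].

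The obstacle is ties. When two attributes are about equally good, the lead passes back and forth between them, and each change invalidates a whole subtree. Ties are common on real streams [13], and a deep tree grown on noisy data meets them wherever the signal runs out. One could keep a subtree for each tied attribute, but there may be $d$ of these at every level, and the alternatives multiply.

This paper shows that on noisy data they do not multiply. The algorithm we analyze never discards a subtree. It leaves the subtree dormant, and brings it up to date if its attribute regains the lead. We prove that, over the whole history of a noisy stream in random order, an average example belongs to only polylogarithmically many distinct nodes. All $N$ successive batch trees can therefore be computed in nearly the time needed to read the data once. The noise we require includes the kind used in the experiments of [11], added to an arbitrary distribution or database. Table 1 gives the full set of results.

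**Table 1: Amortized time per example needed to maintain the exact tree, when the number of attributes and the inverse noise level are polylogarithmic in $N$. One algorithm attains all four entries. The lower bounds assume the Strong Exponential Time Hypothesis.**

| | Random order | Arbitrary order |
|---|---|---|
| Noisy data | $\mathrm{polylog}\,N$ | $N^{1/2\pm o(1)}$ |
| Arbitrary data | $N^{1\pm o(1)}$ | $N^{1\pm o(1)}$ |

The main difficulty is that a node is selected using the same examples that then decide its split, so its data is not a fresh sample. We deal with this by exchanging attribute values between examples in the node and examples in its sibling. No ancestor can detect such an exchange. The exchanges thus supply new randomness at every level, and this is enough to separate the best attribute from the rest.

Our results concern time. Unlike a Hoeffding tree, a perennial tree stores its examples. The polylogarithmic factors we prove are large, and we report no experiments.

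Section 2 presents the algorithm, Section 3 bounds its running time, and Section 4 proves the lower bounds. Related and future work are discussed at the end.

## 2. PERENNIAL TREES

An example consists of $d$ attributes $X_1,\dots,X_d$, each with $v\ge2$ values, and one of $c\ge2$ classes. A *path* $\pi$ is a sequence of tests $X_j=b$ on distinct attributes. We identify it with the node it leads to and with the set of examples that pass its tests. The other attributes are *unused* at $\pi$.

Given a sample, the *table* of attribute $j$ at $\pi$ is the $v\times c$ matrix that counts the examples in $\pi$ by value of $X_j$ and by class. Let $q$ be a table normalized to sum to one, with row sums $r_b$ and column sums $p_k$. Its *gain* is

$$G(q)=\sum_{b,k} r_b\, f(q_{bk}/r_b)-\sum_k f(p_k), \tag{1}$$

where $f(x)=x\ln x$ for information gain [17] and $f(x)=x^2$ for the Gini index [5]. Empty rows contribute nothing, and an empty table has gain zero. Since $rf(x/r)$ is jointly convex in $(x,r)$, the gain is convex on the tables with given column sums.

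**DEFINITION 1.** *The* full tree *of a sample is grown from the root as follows. At each node, among the attributes that are not constant on its examples, split on the one with greatest gain, breaking ties by index. Create a child for each value that occurs. If all attributes are constant, make a leaf. A* batch tree *is the full tree truncated by a stopping rule that depends only on a node's depth and tables. An algorithm* maintains *the batch tree if, after every example, the batch tree of the examples so far, with its class counts, can be traversed from the root in constant time per step.*

Purity, minimum size, minimum gain and maximum depth are all stopping rules of this kind. We charge $O(dvc)$ operations for evaluating the stopping rule and finding the best attribute from a node's tables.

The algorithm is shown in Table 2. A stored node has a list of examples and the $d$ tables of that list. For each attribute on which it has ever split, it also has a set of children and a cursor recording how much of the list those children have seen. The current tree is read off by following the active attribute at each node.

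**Table 2: The perennial tree algorithm.**

```
Procedure Insert(z)
  Deliver(z, root).
  Refresh(root).

Procedure Deliver(z, u)
  Append a pointer to z to the list of u, and update the tables of u.

Procedure Refresh(u)
  If the batch learner would stop at u, mark u as a leaf and return.
  Let j be the attribute the batch learner would choose at u.
  Mark u as internal, with active attribute j.
  For each z in the list of u beyond cursor(u, j) (initially 0)
    Deliver z to the child of u for attribute j and z's value of j,
      creating that child if necessary.
  Move cursor(u, j) to the end of the list.
  Refresh each child that has just received an example.
```

**LEMMA 1.** *On every stream the algorithm maintains the batch tree, using $O(dvc)$ time per delivery. An example is delivered to $\pi$ at most once, and this happens if and only if it lies in $\pi$ and $\pi$ is a node of the batch tree at some time from its arrival onward.*

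*Proof.* Call a stored node consistent if following active attributes from it gives the subtree that the batch learner would grow there from the node's own list. A node that receives examples is then refreshed, and nothing below $u$ changes outside Refresh($u$). This call selects the right attribute, gives the corresponding children exactly the examples they lack, and refreshes those that changed. By induction, all stored nodes are consistent between insertions. The root holds the whole sample, which gives correctness and the description of the deliveries. The cost of creating a node, or of choosing its attribute, is charged to the delivery that caused it. □

An insertion therefore makes at most $N(d+1)$ deliveries, which gives the upper bounds in the second row of Table 1. The lemma also shows that a stopping rule can only reduce the number of deliveries. From here on we take the batch tree to be the full tree.

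**DEFINITION 2.** *A distribution on examples is* $\sigma$-noisy *if each coordinate (attribute or class), conditioned on any values of the other coordinates, takes each of its values with probability at least $\sigma$. A* $\sigma$-noisy stream *is a sequence of $N\ge 2$ independent examples with $\sigma$-noisy distributions, which may all be different. Such a stream is put* in random order *by applying an independent, uniformly random permutation.*

Note that $v,c\le1/\sigma$. If each value in an arbitrary database is independently redrawn uniformly with probability $\nu$, as in [11], the result is $\sigma$-noisy with $\sigma=\nu/\max(v,c)$. Uniform attributes with any target concept and class noise also qualify. An i.i.d. stream is already in random order. Without the permutation, the definition allows arbitrary concept drift.

## 3. TIME PER EXAMPLE

### 3.1 Counts and gains

This subsection and the next apply to a $\sigma$-noisy stream whether or not it is put in random order. Let

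$$h=\lceil\sigma^{-1}\ln N\rceil,\qquad \Gamma=(2Nd/\sigma)^{h+2},\qquad \Lambda=10\ln\Gamma,\qquad H=h+2\Lambda .$$

A *cell* is a set of examples defined by a sequence of at most $h+2$ conditions of the form "coordinate = value." There are at most $\Gamma$ such sequences. For a cell $E$ and an interval $I$ of positions, let $n_I(E)$ count the examples of $I$ that lie in $E$, and let $\mu_I(E)$ be its expectation. A condition on a new coordinate multiplies $\mu_I$ by a factor between $\sigma$ and $1-\sigma$. Call the stream *regular* if, for all $I$ and $E$,

$$|n_I(E)-\mu_I(E)|\le\sqrt{2\Lambda\mu_I(E)}+\Lambda . \tag{2}$$

For every real $\lambda$ we have $\mathbb E\,e^{\lambda n_I(E)}\le\exp(\mu_I(E)(e^\lambda-1))$. In a fixed order this follows from independence. In random order, the left side is the average of the products of $|I|$ out of $N$ positive numbers, and Maclaurin's inequality bounds it by the $|I|$th power of their mean. The Bernstein form of the Chernoff bound thus applies, and the stream is irregular with probability at most $2N^2\Gamma e^{-\Lambda}\le\Gamma^{-8}$. No run makes more than $N^3$ deliveries, so irregular streams add $O(1)$ to the expected total.

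A path of length $h$ has expected count at most $N(1-\sigma)^h\le1$, so on a regular stream it holds at most $2\Lambda$ examples. Every split reduces the count. Hence every tree arising on a regular stream has at most $H$ levels.

We measure attributes by $g=\sqrt G$, which responds to a change in the table on the same scale whether the gain is large or zero. Let $a=\sigma^2/4$, and let $Q_a$ be the set of normalized tables with all entries at least $a$. A *move* is a matrix with a $+1$ and a $-1$ in the same column and zeros elsewhere. There are at most $\sigma^{-3}$ moves.

**LEMMA 2.** *There is an $A=\sigma^{-O(1)}$, with $A\ge1/a$, such that:*

*(i) $|g(q)-g(q')|\le A\max_{b,k}|q_{bk}-q'_{bk}|$ for all $q,q'\in Q_a$;*

*(ii) if $q\in Q_{2a}$ and $0<s\le a$, then $g(q+sD)\ge g(q)+s/A$ for some move $D$.*

*Proof.* For $q\in Q_a$ put $\theta_{bk}=q_{bk}/r_b$ and $\Delta=\max_{b,k}|\theta_{bk}-p_k|$. Since $\sum_b r_b\theta_{bk}=p_k$,

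$$G=\sum_{b,k}r_b\big[f(\theta_{bk})-f(p_k)-f'(p_k)(\theta_{bk}-p_k)\big]. \tag{3}$$

On $[a,1]$ we have $1\le f''\le1/a$. Therefore $G\ge a\Delta^2/2$, that is, $\Delta\le Cg$ with $C=\sqrt{2/a}$. We take $A=2(vc)^2C/a^2$.

The derivatives of a term of (3) with respect to $r_b$, $\theta_{bk}$ and $p_k$ are at most $\Delta/a$ in absolute value. The derivatives of these quantities with respect to an entry of $q$ are at most $1/a$. So each partial derivative of (3) is at most $3vcCg/a^2$ in absolute value. It follows that $\sqrt{G+\eta}$ satisfies (i) on the convex set $Q_a$ for every $\eta>0$. Letting $\eta\to0$ proves (i).

For (ii), suppose first that $g(q)\le sa/(4C)$, so that $\Delta\le sa/4$. Take any move, with its $+1$ at $(b,k)$. Adding $sD$ increases $q_{bk}-r_bp_k=r_b(\theta_{bk}-p_k)$ by $s(1-p_k)\ge sa$. The new table has $\Delta\ge3sa/4$, so $g$ has increased by at least $sa/(2C)\ge s/A$.

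Now suppose $g=g(q)>sa/(4C)$. The table $q^0_{bk}=r_bp_k$ has gain zero and the same column sums as $q$. By convexity, the derivative of $G$ at $q$ along $q-q^0$ is at least $g^2$. The matrix $q-q^0$ is a nonnegative combination of moves with total coefficient at most $c\Delta\le cCg$. The derivative along some move $D$ is therefore at least $g/(cC)$. Put $x=sa/(4cC)$, so that $s/A\le x\le g$. By convexity again,

$$G(q+sD)\ge g^2+sg/(cC)\ge g^2+3gx\ge(g+x)^2 .\qquad\square$$

### 3.2 Near-ties

Fix $n$, take the first $n$ examples as the sample, and write $n_\pi=n_{[1,n]}(\pi)$ and $\mu_\pi=\mu_{[1,n]}(\pi)$. Let

$$B=140A\sigma^{-5}\sqrt\Lambda .$$

Suppose $\mu_\pi\ge B^2$. Then $\pi$ has length less than $h$, and $\sigma^2\mu_\pi\ge1000\Lambda$. On a regular stream, every cell with expected count at least $\sigma^2\mu_\pi$ then has a count within 10% of its expectation. In particular,

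$$0.9\mu_\pi\le n_\pi\le1.1\mu_\pi,\ \text{ and every unused attribute has its normalized table at }\pi\text{ in }Q_{2a}. \tag{4}$$

Among the unused attributes at $\pi$, call $j$ a *$w$-contender* if its $g$ is within $w/\mu_\pi$ of the largest. Call it the *strict winner* if its $g$ exceeds all the others. Let $\kappa_\pi(w)$ be the number of $w$-contenders. The next lemma says that this number is close to one on average, whatever has happened above $\pi$.

**LEMMA 3.** *Let $1\le w\le\sqrt{\mu_\pi}/B$, and let $\mathcal A$ be any event determined by the tables at the proper prefixes of $\pi$. Then*

$$\mathbb E\big[\mathbf 1_{\mathcal A}\,\kappa_\pi(w)\big]\le\Big(1+\frac{Bw}{\sqrt{\mu_\pi}}\Big)P(\mathcal A)+\Gamma^{-7}.$$

*Proof.* Write $\mu=\mu_\pi$, so that $\mu\ge B^2$, and let $s=\lceil2Aw\rceil\le3Aw$. For an unused attribute $j$ and a move $D$, define two events:

- $W_j$: $\mathcal A$ holds and $j$ is the strict winner.
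- $V_{j,D}$: $\mathcal A$ holds, the stream is regular, and $j$ is not the strict winner but would be if $sD$ were added to its table of counts.

On a regular stream, (4) gives $s/n_\pi\le a$ and $s/(An_\pi)>w/\mu$. By Lemma 2(ii), if $\mathcal A$ holds on such a stream and $j$ is a $w$-contender, then $W_j$ or some $V_{j,D}$ occurs. We will show that

$$P(V_{j,D})\le\sigma^3\frac{Bw}{\sqrt\mu}\,P(W_j)+3e^{-\Lambda}. \tag{5}$$

The $W_j$ are disjoint subsets of $\mathcal A$. Summing over $j$ and $D$ then proves the lemma, since $3d\sigma^{-3}e^{-\Lambda}+d\Gamma^{-8}\le\Gamma^{-7}$.

Let $D$ have its $+1$ at $(b,k)$ and its $-1$ at $(b',k)$. Condition on the order of the stream and on all coordinates of the sample except attribute $j$. This fixes which examples lie in $\pi$ and in each of its prefixes. The values of $X_j$ remain independent, and each takes every value with probability at least $\sigma$.

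By a fixed rule, form as many disjoint pairs of class-$k$ examples as possible, with one member in $\pi$ and the other in the parent of $\pi$ but outside $\pi$. Both $\pi$ and any one of its siblings have expected class-$k$ count at least $\sigma^2\mu$. So there are at least $\sigma^2\mu/2$ pairs, or else the stream is irregular and $V_{j,D}$ does not occur.

A pair takes each of the values $(b,b')$ and $(b',b)$ with probability at least $\sigma^2$. We can therefore generate it in two stages. With probability $2\sigma^2$ it is a *coin*, and takes one of these two values uniformly. Otherwise it is drawn from the residual distribution. (If $\pi$ is the root, use single class-$k$ examples in place of pairs, a coin taking the value $b$ or $b'$.) By the Chernoff bound, the number $m$ of coins is at least $\sigma^4\mu/2$, except with probability $e^{-\sigma^4\mu/8}\le e^{-\Lambda}$.

Assume $m\ge\sigma^4\mu/2$, and condition further on everything in the sample but the outcomes of the coins. Every proper prefix of $\pi$ contains both members of every pair, so its tables do not depend on these outcomes. Thus $\mathcal A$ is decided, and we may assume it holds. The other attributes' tables at $\pi$ are also fixed. The table of $j$ is a fixed matrix plus $\xi D$, where $\xi$ is binomial with parameters $m$ and $1/2$.

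Put $\rho=\sqrt{m\Lambda}$. The choice of $B$ gives $s\le\rho\le m/8$, and Hoeffding's inequality gives $P(\xi>m/2+\rho)\le e^{-\Lambda}$. For $1\le x+1\le m/2+2\rho$,

$$\frac{P(\xi=x)}{P(\xi=x+1)}=\frac{x+1}{m-x}\le1+\frac{16\rho}{m}.$$

Hence $P(\xi=x)\le e^{\eta}P(\xi=x+s)$ for all $x\le m/2+\rho$, where

$$\eta=\frac{16s\rho}{m}\le\frac{48Aw\sqrt{2\Lambda}}{\sigma^2\sqrt\mu}\le\frac{\sigma^3}{2}\cdot\frac{Bw}{\sqrt\mu}\le1 .$$

By convexity of $G$, the values of $\xi$ in $\{0,\dots,m\}$ for which $j$ is not the strict winner form an interval. If it is empty, $V_{j,D}$ cannot occur. Otherwise let $x^*$ be its largest element. Then $V_{j,D}$ requires $\xi>m/2+\rho$ or $x^*-s<\xi\le x^*$. The ratio bound gives

$$P(\xi>x^*-s)\le e^\eta P(\xi>x^*)+e^{-\Lambda}.$$

So the conditional probability of $V_{j,D}$ is at most $(e^\eta-1)P(\xi>x^*)+2e^{-\Lambda}$. Finally, $e^\eta-1\le2\eta$, and $\xi>x^*$ implies $W_j$. Averaging over the conditioning gives (5). □

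### 3.3 Random order

We can now state the main result.

**THEOREM 1.** *On a $\sigma$-noisy stream in random order, the perennial tree algorithm maintains the batch tree in expected amortized time $\sigma^{-O(1)}\,d\log^{11}(Nd)$ per example.*

*Proof.* Let $K=(24ABh\Lambda)^2$ and $\varepsilon=\Lambda/K$. On a regular stream, the first $\lceil K\rceil$ insertions make $O(KH)$ deliveries each. Divide the rest of the stream into windows $(n,\,n+\lfloor\varepsilon n\rfloor]$, cutting the last one off at $N$.

Fix a window, and use the notation of Section 3.2 for its starting time $n$. Call $\pi$ *heavy* if $\mu_\pi\ge K$, and *light* otherwise. At a heavy path, "contender" will mean $w_\pi$-contender, where $w_\pi=\sqrt{\mu_\pi}/(Bh)$. Call a path *alive* if each of its proper prefixes is heavy and is followed by a test on one of that prefix's contenders. Alive paths have length at most $h$.

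*Only contenders are chosen.* Suppose the stream is regular. Let $\pi$ be heavy, let $t$ lie in the window, and put $\lambda=(t-n)/n\le\varepsilon$. Because the order is random, $\mu_{(n,t]}(E)=\lambda\mu_{[1,n]}(E)$ for every cell $E$. Apply (2) to both intervals and use $\Lambda\le\varepsilon\mu_\pi$. For every cell $E\subseteq\pi$ we get

$$\big|n_{[1,t]}(E)-(1+\lambda)\,n_{[1,n]}(E)\big|\le2\big(\sqrt{2\varepsilon\Lambda\mu_\pi}+\Lambda\big)\le5\sqrt{\varepsilon\Lambda\mu_\pi}.$$

Between times $n$ and $t$, each entry of a normalized table at $\pi$ therefore changes by at most

$$\frac{10\sqrt{\varepsilon\Lambda\mu_\pi}}{0.9\mu_\pi}\le12\sqrt{\frac{\varepsilon\Lambda}{\mu_\pi}}=\frac{w_\pi}{2A\mu_\pi}\le a .$$

By (4) and Lemma 2(i), each unused attribute's $g$ changes by at most $w_\pi/(2\mu_\pi)$. The attribute chosen at $\pi$ at time $t$ was thus a contender at time $n$. It follows that every node of every tree in the window either is alive or lies below a light alive path.

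*The alive paths are few.* Let $\alpha_l=\sum_{|\pi|=l}\mu_\pi P(\pi\text{ is alive})$, so that $\alpha_0=n$. Whether $\pi$ is alive is determined by the tables at its proper prefixes. The children of $\pi$ for any one attribute have total expected count $\mu_\pi$. So Lemma 3 gives

$$\alpha_{l+1}=\sum_{|\pi|=l,\ \pi\text{ heavy}}\mu_\pi\,\mathbb E\big[\mathbf 1_{\pi\text{ alive}}\,\kappa_\pi(w_\pi)\big]\le\Big(1+\frac1h\Big)\alpha_l+n\Gamma^{-6}.$$

Hence $\alpha_l\le en(1+h\Gamma^{-6})\le3n$ for all $l\le h$.

*Counting deliveries.* An alive path has $\mu_\pi\ge\sigma K$. On a regular stream it therefore holds at most $2\mu_\pi$ examples at the end of the window, and this bounds the deliveries to it. If it is light, (2) shows that at most $4\Lambda$ examples of the window fall in it. A refresh leaves a node up to date, so the path is refreshed at most $1+4\Lambda$ times in the window. Each refresh makes at most $2\mu_\pi H$ deliveries below it. Apart from irregular streams, the expected number of deliveries in the window is thus

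$$O(\Lambda H)\sum_{l\le h}\alpha_l=O(\Lambda Hhn).$$

The starting times of the windows sum to $O(N/\varepsilon)$. The expected number of deliveries per example is therefore $O(KH+\Lambda Hh/\varepsilon)=O(KHh)$. With $L=\log(Nd)$, and up to factors $\sigma^{-O(1)}$, we have $h,B\le L$, $\ \Lambda,H\le L^2$ and $K\le L^8$. Lemma 1 completes the proof. □

In the terms of [11], the intensional disagreement between the perennial tree and the batch tree on the same examples is zero at every sample size. Randomness affects only the running time. Memory is at most proportional to total time, so for fixed $\sigma$ its expectation is within a polylogarithmic factor of the size of the data.

The theorem also covers bottom-up pruning that decides from a node's counts and its children's costs, such as cost-complexity pruning with a fixed penalty per leaf on the error count. It suffices to recompute the decision at the end of each call to Refresh.

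### 3.4 Arbitrary order

Without random order, a window need not resemble the past. Lemma 3 still limits the effect of any one example.

**THEOREM 2.** *On any $\sigma$-noisy stream, the expected time of each insertion is at most $\sigma^{-O(1)}\,d\,\big(\sqrt N\log^4(Nd)+\log^{10}(Nd)\big)$.*

*Proof.* Let $T$ be the tree of the first $n$ examples, and let $z$ be the next example. Define heavy and light paths as above, and consider a regular stream. Follow $z$ down $T$ to the first node $\pi$ that is light, is a leaf, or changes its attribute when $z$ is added. Down to $\pi$ there is one delivery per level, and below it there are at most $(n_\pi+1)H$.

If $\pi$ is light, this is $O(KH)$. If it is a heavy leaf, then by (4) it has no unused attributes and remains a leaf. In the remaining case, $z$ changes each normalized entry by at most $1/n_\pi\le2/\mu_\pi$, and hence each $g$ by at most $2A/\mu_\pi$. The old and new attributes are then both $4A$-contenders.

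At a heavy path with an unused attribute we always have $\kappa_\pi(4A)\ge1$. So Lemma 3, with $\mathcal A=\{\pi\in T\}$, gives

$$P\big(\pi\in T,\ \kappa_\pi(4A)\ge2\big)\le\frac{4AB}{\sqrt{\mu_\pi}}\,P(\pi\in T)+\Gamma^{-7}.$$

The example $z$ is independent of the first $n$, and lies in at most $h$ heavy nodes of $T$. The expected number of deliveries is therefore at most

$$O(KH)+\sum_{\pi\text{ heavy}}2\mu_\pi H\,P(z\in\pi)\Big(\frac{4AB}{\sqrt{\mu_\pi}}P(\pi\in T)+\Gamma^{-7}\Big)=O\big(KH+ABHh\sqrt N\big).\quad\square$$

## 4. LOWER BOUNDS

We now show that both hypotheses of Theorem 1 are needed, whatever algorithm is used. We assume the randomized Strong Exponential Time Hypothesis (SETH) [15]. It states that for every $\delta>0$ there is a $k$ such that no bounded-error algorithm decides satisfiability of $k$-CNF formulas on $n$ variables in time $O(2^{(1-\delta)n})$.

Notation in this section is independent of Section 3. A formula has $n$ variables and $m=n^{O(1)}$ clauses. Following Williams [24], we divide its variables into two groups, $y$ and $z$. Assignments to $z$ become examples, and the changing tree searches over assignments to $y$.

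The classes are $\pm1$ and the attribute values are $0,1,2,3$. Any value not specified is 0. The *zero path* of a tree takes branch 0 at every node. The *imbalance* $I(S)$ of a set of examples is the sum of its labels. Put $F(S)=|S|\,\psi(I(S)/|S|)$ and $F(\emptyset)=0$, where

$$\psi(x)=x^2\quad\text{or}\quad\psi(x)=\tfrac12\big[(1+x)\log_2(1+x)+(1-x)\log_2(1-x)\big]$$

for the Gini index and information gain respectively. By (1), maximizing gain is the same as maximizing the *score*, the sum of $F$ over an attribute's branches. In both cases $\psi$ is even and strictly increasing on $[0,1]$, with $\psi(1)=1$ and $x^2/2\le\psi(x)\le x^2$. So $F(S)=|S|$ if all of $S$ has the same class, and in general

$$\frac{I(S)^2}{2|S|}\le F(S)\le\frac{I(S)^2}{|S|}\le|I(S)|. \tag{6}$$

In both constructions $d$ is polylogarithmic in $N$. In the first, so is $1/\sigma$.

### 4.1 Noise without random order

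**THEOREM 3.** *Under SETH, there is no $\gamma>0$ and no algorithm that maintains the full tree on all $\sigma$-noisy streams in expected amortized time $N^{1/2-\gamma}(d/\sigma)^{O(1)}$.*

*Proof.* Suppose there is one, with $\gamma<1/2$. Let $y$ have $q$ variables and $z$ have $r$, where $q=(1-\gamma)r/2+O(1)$. Give each clause $n$ attributes, so that $d=mn$.

The stream begins with two *data examples* for each assignment $z$, one of each class. They have value 3 on the attributes of the clauses that $z$ does not satisfy.

Then comes one round for each assignment $y$. Call an attribute *open* in this round if $y$ does not satisfy its clause. Let $R=2d^2\lceil2^{r/2}\rceil$. For each attribute $j$, the round contains $R$ pairs of *control examples*. One member of a pair has $X_j=1$, and the other has $X_j=2$ and the opposite class. Choose the classes so that the total imbalance of the controls so far with $X_j=1$ becomes $R$ if $j$ is open and 0 otherwise. This is possible because the required change is $0$ or $\pm R$. The stream has length $N=(1+o(1))2^{r+1}$.

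Finally, redraw every coordinate uniformly with probability $\nu=1/(4d+4)$. This makes the stream $\nu/4$-noisy.

At the end of a round, consider a set $U$ of attributes, an attribute $j\notin U$, and a value $b$. Let $S$ be the set of examples that are 0 on $U$ and have $X_j=b$. The two data examples of each $z$ cancel in $\mathbb E\,I(S)$. So do the two members of each control pair of any attribute other than $j$. Hence $\mathbb E\,I(S)=0$ if $j$ is not open. If $j$ is open and $b=1$, then $\mathbb E\,I(S)\ge R(1-\nu)^{d+1}\ge3R/4$.

There are $e^{O(d)}$ such sets over all rounds. By Bernstein's inequality, with probability $1-o(1)$ every one of them has its size and its imbalance within $O(\sqrt{d\,\mathbb E|S|}+d)$ of their expectations. By (6), an attribute that is not open then has score $O(d)$, while an open one has score at least $R^2/(8N)=\Omega(d^4)$. So after each round, the zero path begins by testing exactly the open attributes. Let $\pi_y$ be the node it then reaches.

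If $(y,z)$ does not satisfy the formula, a data example of $z$ can lie in $\pi_y$ only if all $n$ attributes of a fixed violated clause were redrawn. This has probability at most $4^{-n}$, so with probability $1-o(1)$ it happens for no $(y,z)$. If $(y,z)$ satisfies the formula, a given data example of $z$ is untouched by noise, and lies in $\pi_y$, with probability at least $3/4$.

After each round we read the count at $\pi_y$ from the tree. We subtract the number of control examples in $\pi_y$, found by scanning them, and accept if the result is positive. The scans take total time $2^{2q+r/2}n^{O(1)}$, and the algorithm takes expected time $N^{3/2-\gamma}n^{O(1)}$. Both are at most $2^{\,n-\gamma r/2}n^{O(1)}$. Stopping the algorithm at 100 times its bound leaves the error probability below $1/3$. Since $r\ge n/2$, this contradicts SETH. □

### 4.2 Random order without noise

In random order the reduction cannot choose when to try each $y$. Instead we build a database whose tree computes the digits of its own sampling fluctuations and uses them as $y$.

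**THEOREM 4.** *Under SETH, there is no $\gamma>0$ and no algorithm that maintains the full tree on every database, presented in uniformly random order, in expected amortized time $N^{1-\gamma}d^{O(1)}$.*

*Proof.* Suppose there is one, with $\gamma<1$. Fix a rational $\beta>2$ with $1+1/\log_2\beta>2-\gamma$. Let $y=(y_1,\dots,y_{2q})\in\{\pm1\}^{2q}$ and let $z$ have $r$ variables, where $\beta^{2q}=\Theta(2^r)$. Thus $n=(1+1/\log_2\beta)\,r+O(1)$.

*The program.* The zero path will carry out a sequence of $l=6q+m+2$ steps, which refer to sets of examples defined below.

1. For $i=1,\dots,2q$: read $y_i$; drop $A_i^+$ unless $y_i=-1$; drop $A_i^-$ unless $y_i=+1$. After the three steps for $i=q$, drop the ballast of type 2.
2. For each clause: drop the data examples whose $z$ does not satisfy it, unless $y$ satisfies it.
3. Drop all data examples.

Each condition after "unless" is a disjunction of literals $y_i=b$ that have already been read. An unconditional drop has the empty disjunction. Each step gets two attributes, so $d=2l$. Let $u=d^3$.

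*Control examples.* An attribute *removes* a control example by giving it value 1 if it is positive and value 2 if it is negative. The control examples are tokens and blocks.

- For each $i$ and $b=\pm1$ there is a set $C_i^b$ of tokens of class $b$, made up of $l$ groups of size $4u$. One attribute of the step that reads $y_i$ removes $C_i^{+1}$, and the other removes $C_i^{-1}$.
- If step $p$ is a drop, its *drop attribute* removes $2u$ positive tokens of its own, and gives value 3 to the set being dropped. Its *skip attribute* removes the $p$th group of $C_i^b$ for each literal $y_i=b$ in the condition.
- Let $T$ be the total number of tokens. Step $p$ has a block of $(l+1-p)(T+3u)$ positive examples, removed by both of its attributes.

Let $M=n^{O(1)}$ be the number of control examples.

*Other examples.* These have independent random classes. There is one *data example* for each $z$, with a uniform class. For $1\le i\le q$ put $x_i=x_{q+i}=M\beta^{q-i}$. The set $A_i^{\pm}$ consists of $\lceil d^2x_i^2\rceil$ examples whose labels have mean $\pm1/x_i$. The *ballast* consists of $n_0=\lceil d^6(2^r+x_1^2)\rceil$ examples, each with a uniform class and a uniform type in $\{1,2\}$. Altogether $N=(1+o(1))n_0=2^rn^{O(1)}$.

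*The test.* The *intended path* for $y$ goes through the steps in order, always taking branch 0. To read $y_i$ it uses the attribute that removes $C_i^{-y_i}$, so that $C_i^{y_i}$ survives. At a drop it uses the skip attribute if the condition holds, and the drop attribute otherwise.

After every insertion we check, in time $n^{O(1)}$, whether the zero path begins with the intended path for some $y$ and the last attribute of that path has a branch 3. If so, we accept. Any $z$ in that branch satisfies all the clauses that $y$ does not, so an unsatisfiable formula is never accepted. Now fix a satisfying $(y,z)$. We show that we accept with probability $n^{-O(1)}$.

*The end of the stream.* Call the last $\tau=\lfloor N/(dM)\rfloor$ positions *late*. By Markov's inequality, with probability $1-o(1)$:

- no control example is late, nor is the data example of $z$;
- at most a fraction $1/d$ of each $A_i^\pm$ is late;
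- at least half of the late examples are ballast.

Fix such an order. Consider, at each late time, the examples present in each $A_i^\pm$, and the data examples present in each branch of each attribute at each node of the intended path. These are $Nd^{O(1)}=e^{O(d)}$ sets. By Hoeffding's inequality, with probability $1-o(1)$ each such set $S$ has imbalance within $O(\sqrt{d|S|})$ of its mean. Fix classes outside the ballast for which this holds. Then, at every late time,

$$I(A_i^\pm)=\pm(1+o(1))\,d^2x_i . \tag{7}$$

By (6), all of these sets have $F<u$. Also, in any of the branches just considered, the examples outside the ballast have total imbalance $O(M+d^2x_1+\sqrt{d2^r})=o(\sqrt{n_0})$.

Only the ballast remains random. Let $W_1$ and $W_2$ be the imbalances of its two types. As ballast arrives, $(W_1,W_2)$ performs a simple random walk on $\mathbb Z^2$. Except with probability $e^{-\Omega(n_0)}$, at least $n_0/3$ examples of each type are present at all late times.

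At a given late time, let $E_i$ be the total imbalance of the data examples and the sets $A_j^\pm$ at the node of the intended path that reads $y_i$. Define $E_{2q+1}$ in the same way at the first clause step. By (7),

$$E_i-E_{i+1}=y_i(1+o(1))\,d^2x_i .$$

Call the time a *hit* if $|W_1+W_2+E_{q+1}|\le1$ and $|W_1+E_{2q+1}|\le1$.

*At a hit, the tree follows the intended path.* We argue by induction on the steps, outside the exceptional event above. At a hit, $W_1$ and $W_2$ are $o(\sqrt{n_0})$. Branch 0 of any attribute contains all the ballast of type 1, so it has $F=o(1)$. Branch 3 is empty, a set of data examples, a set $A_i^\pm$, or the ballast of type 2, so it has $F<u$. Branches 1 and 2 each contain a single class. The score of an attribute is therefore the number of remaining control examples it removes, plus a term in $[0,2u)$.

At the node for step $p$, the blocks of earlier steps are gone. The attributes of step $p$ score at least $(l+1-p)(T+3u)$. All others score less than $(l-p)(T+3u)+T+2u$. So an attribute of step $p$ is chosen.

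Suppose the step is a drop. The drop attribute removes $2u$ tokens. The skip attribute removes at least $4u$ if the condition holds, and none otherwise. In both cases the intended attribute wins.

Suppose the step reads $y_i$. Let $J$ be the imbalance of the node without the block of this step, and let $e=q$ if $i\le q$ and $e=2q$ otherwise. By the definition of a hit,

$$J=E_i-E_{e+1}+O(M)=\sum_{j=i}^{e}y_j(1+o(1))\,d^2x_j+O(M).$$

This has sign $y_i$, because $\sum_{j=i+1}^{e}x_j\le x_i/(\beta-1)$, $\beta>2$ and $x_i\ge M$. The two attributes remove equally many control examples and have no branch 3. Their branches 0 have equal size, and removing $C_i^b$ leaves imbalance $J-4ulb$. This is larger in absolute value for $b=-y_i$, so the intended attribute wins again. The data example of $z$ thus reaches the last branch 3, and we accept.

*A hit is likely enough.* Consider the late times at which ballast arrives, of which there are at least $\tau/2$. At each of them, the hit condition specifies a fixed set of nine lattice points, of both parities, at distance $o(\sqrt{n_0})$ from the origin. The walk has made $(1-o(1))n_0$ steps, and $W_1+W_2$ and $W_1-W_2$ are independent one-dimensional simple walks. By Stirling's formula, each of these times is a hit with probability $\Omega(1/n_0)$.

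Whatever the past, the probability of a hit $k$ ballast steps later is $O(1/k)$. Given that one of these times is a hit, the expected number of hits among them is therefore $O(\log N)$. So a hit occurs with probability $\Omega(\tau/(n_0\log N))=n^{-O(1)}$.

Stop the algorithm at a sufficiently large polynomial multiple of its expected time, and repeat the experiment polynomially many times. This decides satisfiability with bounded error in time $2^{(2-\gamma)r}n^{O(1)}$, which contradicts SETH by the choice of $\beta$. □

## 5. RELATED WORK

Exact incremental induction goes back to Utgoff's ID5R [22] and its successor ITI [23]. These restructure a single tree when the best attribute changes. An update cost that does not grow with the sample is a stated design goal of ITI, and Theorem 1 attains it up to logarithmic factors on noisy discrete data. BOAT [12] also produces the exact tree and supports updates, rebuilding subtrees when its optimistic choices fail. We know of no bound comparable to Theorem 1 for these systems.

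Hoeffding trees [11] and their extensions [14, 16] aim at the tree defined by infinite data, and need not store examples. Their split test has been corrected and refined by several authors [18, 9, 2]. Ta and Vu [21] give nearly optimal space bounds for approximating a single split.

The closest theoretical work is that of Bressan, Damay and Sozio [6]. For categorical attributes they maintain splits within $\epsilon$ of the best Gini gain in amortized time $O(d\log^2N/\epsilon)$. Bressan and Sozio [7] obtain worst-case update bounds and cover other criteria. Both papers allow arbitrary insertions and deletions and numeric attributes, which we do not. Exactness, however, would require $\epsilon$ of order $1/N$ or smaller, where their bounds are no better than retraining. Theorem 4 shows that, under SETH, some relaxation of exactness is necessary in their setting.

Keeping alternative subtrees is not itself a new idea. CVFDT [14] grows them to follow drift, HedgeCut [19] prepares them for splits that deletions might overturn, and Blockeel and Struyf [4] share nodes among the trees of a cross-validation. DaRE forests [8] cache node statistics and retrain a subtree when its split changes. Our contribution is the bound on the total size of all the alternatives that are ever needed.

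Our noise model follows the approach of smoothed analysis [20]. Lemma 3 is related to the winner-gap bounds of Beier and Vöcking [3], and to the bound of Devroye, Lugosi and Neu [10] on changes of leader among independent random walks. It differs in holding for dependent attributes, for nonlinear gains, and conditionally on all the choices made higher in the tree. The use of SETH for dynamic problems follows Abboud and Vassilevska Williams [1].

## 6. FUTURE WORK

The most useful extension would be to numeric attributes. Neighboring thresholds define nearly the same split, and a split near the end of a range leaves a sibling too small for the exchanges of Lemma 3, so a further idea seems to be needed. Deletions are another natural step, with applications to sliding windows and unlearning. Other directions include reducing the exponent in Theorem 1, making its bound hold for every update, allowing some attributes to be free of noise, keeping dormant subtrees on disk, and measuring the number of deliveries on real streams.

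## 7. CONCLUSION

This paper determined the time needed to keep a decision tree identical to its batch counterpart as examples arrive. On noisy discrete data in random order, perennial trees do so within a polylogarithmic factor of the time taken to read the data. Without random order the cost is about $\sqrt N$ per example, and without noise it is about $N$. The same algorithm attains both of these exponents, and under SETH neither can be improved.

## 8. REFERENCES

[1] A. Abboud and V. Vassilevska Williams. Popular conjectures imply strong lower bounds for dynamic problems. In *Proceedings of the IEEE Symposium on Foundations of Computer Science*, 2014.

[2] S. I. Amoukou, S. Mishra, and M. Veloso. Correcting split selection in online decision trees via anytime-valid inference. arXiv:2605.31239, 2026.

[3] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35:855–881, 2006.

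[4] H. Blockeel and J. Struyf. Efficient algorithms for decision tree cross-validation. *Journal of Machine Learning Research*, 3:621–650, 2002.

[5] L. Breiman, J. H. Friedman, R. A. Olshen, and C. J. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

[6] M. Bressan, G. Damay, and M. Sozio. Fully-dynamic decision trees. In *Proceedings of the AAAI Conference on Artificial Intelligence*, 2023. arXiv:2212.00778.

[7] M. Bressan and M. Sozio. Fully-dynamic approximate decision trees with worst-case update time guarantees. In *Proceedings of the International Conference on Machine Learning*, 2024. arXiv:2302.03994.

[8] J. Brophy and D. Lowd. Machine unlearning for random forests. In *Proceedings of the International Conference on Machine Learning*, 2021.

[9] R. De Rosa and N. Cesa-Bianchi. Confidence decision trees via online and active learning for streaming data. *Journal of Artificial Intelligence Research*, 60:1031–1055, 2017.

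[10] L. Devroye, G. Lugosi, and G. Neu. Prediction by random-walk perturbation. In *Proceedings of the Conference on Learning Theory*, 2013.

[11] P. Domingos and G. Hulten. Mining high-speed data streams. In *Proceedings of the ACM SIGKDD International Conference on Knowledge Discovery and Data Mining*, pages 71–80, 2000.

[12] J. Gehrke, V. Ganti, R. Ramakrishnan, and W.-Y. Loh. BOAT: optimistic decision tree construction. In *Proceedings of the ACM SIGMOD International Conference on Management of Data*, pages 169–180, 1999.

[13] G. Holmes, R. Kirkby, and B. Pfahringer. Tie breaking in Hoeffding trees. In *Proceedings of the International Workshop on Knowledge Discovery from Data Streams*, 2005.

[14] G. Hulten, L. Spencer, and P. Domingos. Mining time-changing data streams. In *Proceedings of the ACM SIGKDD International Conference on Knowledge Discovery and Data Mining*, pages 97–106, 2001.

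[15] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62:367–375, 2001.

[16] C. Manapragada, G. I. Webb, and M. Salehi. Extremely fast decision tree. In *Proceedings of the ACM SIGKDD International Conference on Knowledge Discovery and Data Mining*, 2018.

[17] J. R. Quinlan. Induction of decision trees. *Machine Learning*, 1:81–106, 1986.

[18] L. Rutkowski, L. Pietruczuk, P. Duda, and M. Jaworski. Decision trees for mining data streams based on the McDiarmid's bound. *IEEE Transactions on Knowledge and Data Engineering*, 25:1272–1279, 2013.

[19] S. Schelter, S. Grafberger, and T. Dunning. HedgeCut: Maintaining randomised trees for low-latency machine unlearning. In *Proceedings of the ACM SIGMOD International Conference on Management of Data*, 2021.

[20] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51:385–463, 2004.

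[21] H. Ta and H. T. Vu. Nearly optimal bounds for computing decision tree splits in data streams. arXiv:2604.20394, 2026.

[22] P. E. Utgoff. Incremental induction of decision trees. *Machine Learning*, 4:161–186, 1989.

[23] P. E. Utgoff, N. C. Berkman, and J. A. Clouse. Decision tree induction based on efficient tree restructuring. *Machine Learning*, 29:5–44, 1997.

[24] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348:357–365, 2005.
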